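# Tetrahedral Grids That Force Sorting: Cache Misses of Uncoded Computations with Long Cache Lines

Claude

*Autonomous unpublished manuscript*

On a well-shaped three-dimensional grid with $N$ vertices, a suitable data layout allows a local operator to be evaluated with $O(N/w)$ cache misses, where $w$ is the line size and the cache holds $S\ge w^3$ words. We show that on general tetrahedral grids the cost can rise to that of sorting, $\mathrm{sort}(N)=(N/w)\log_{S/w}(N/w)$. First, for arbitrarily large $N$, we construct a bounded-degree triangulation of the cube on which a first-order operator incurs $\Omega(\min\{\mathrm{sort}(N),\,N/\log N\})$ misses whenever $4w\le S\le N/\log^2N$. The bound holds for every layout and every *uncoded* computation, that is, one that may copy and rearrange data freely but never uses a combination of several inputs for several outputs. It is tight for $w\ge\log^2N$. Next, we show that in-place computations on this grid incur $\Omega(N/\log N)$ misses however long the lines are, provided $S\le N^\gamma$ for an absolute constant $\gamma>0$. Finally, we prove both bounds for a Delaunay triangulation that has $O(N)$ edges, though not bounded degree.

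## 1 Introduction

Frumkin and Van der Wijngaart [10] studied whether unstructured grids can use a cache as efficiently as structured ones. They showed that bounded-degree planar grids and their starry grids can. They also constructed a bounded-degree triangulation of the cube that cannot: it forces $\Omega(N/(w\log S))$ misses in addition to the $N/w$ needed to read the data. Later, Bender, Kuszmaul, Teng and Wang [6] showed that every well-shaped three-dimensional grid has a layout for which $O(N/w)$ misses suffice if $S=\Omega(w^3)$.

This leaves open how expensive a three-dimensional grid can be. The loss in [10] is a lower-order term, and no better isoperimetric inequality can change the order of magnitude. An isoperimetric argument counts word loads and divides by $w$. Since $O(N)$ loads always suffice on a grid with $O(N)$ edges, such an argument cannot exceed a constant multiple of $N/w$, even on an expander.

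General sparse matrices are known to cost as much as sorting in the semiring model [5]. That proof relies on there being $2^{\Theta(N\log N)}$ sparsity patterns. It does not apply to grids, because there are only $2^{O(N)}$ combinatorial types of triangulations of convex polyhedra by $O(N)$ straight tetrahedra [1, Theorem 2.5].

We show that tetrahedral grids attain the sorting bound nevertheless. For $4w\le S\le N/\log^2N$, every uncoded computation on our grids incurs

$$
\Omega\left(\min\left\{\frac Nw\cdot\frac{\log(N/w)}{\log(S/w)},\ \frac N{\log N}\right\}\right)
$$

misses, whatever the layout (Theorem 5). For $w\ge\log^2N$ this determines the worst-case cost of uncoded computations on tetrahedral grids with $O(N)$ edges, up to a constant factor. For example, if $w=\lceil\log^2N\rceil$ and $S=w^3$, our grids cost $\Theta(\log N/\log\log N)$ times as much as well-shaped grids of the same size. To our knowledge, no lower bound beyond a constant multiple of $N/w$ was known for three-dimensional grids with $O(N)$ edges and a freely chosen layout.

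We begin with a lower bound for any grid that contains about $\log N$ disjoint copies of one random graph with about $N/\log N$ vertices. Such a graph is described by $O(N)$ bits, so the count of triangulations is no obstacle. A program can process the copies together, but this supplies only about $\log N$ words per line, which is too few to fill a long line.

We then place the copies in space. Embedding one copy of an $m$-vertex graph takes $O(m\log m)$ tetrahedra. We arrange that every further copy, running parallel to the first, takes only $O(m)$ more. Thus $\log m$ copies make up a constant fraction of the grid. We do this first for a bounded-degree triangulation of the cube, and then for a Delaunay triangulation.

## 2 Grids, Caches and Computations

*Grids and operators.* A tetrahedral grid $G=(V,E)$ is the graph of a face-to-face triangulation of a convex polyhedron in $\mathbb R^3$ by straight tetrahedra. We put $N=|V|$. A first-order operator $q=Ku$ is given by

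$$
q(x)=K_{xx}u(x)+\sum_{xy\in E}K_{xy}u(y),\qquad x\in V,
$$

where all the displayed coefficients are nonzero. Logarithms are binary.

*Cache model.* The cache holds $S$ words, including any registers, and is initially empty. Memory is unlimited and is divided into lines of $w$ words. We assume that $D=S/w$ is an integer and that $D\ge4$. A *transfer* reads one line into the cache or overwrites one memory line with words from the cache. Operations on words in the cache are free. We denote the number of transfers by $\mu$.

The program controls all transfers. A write-back cache with any associativity and any replacement policy makes at most two transfers per miss. Hence, up to a factor of two, a lower bound on $\mu$ is a lower bound on its misses.

*Uncoded computations.* A computation is a straight-line program, which may depend arbitrarily on $G$, $S$ and $w$. Initially each $u(y)$ occupies exactly one memory word. The program chooses all addresses, and preparing the program and the layout costs nothing.

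The *values* of a computation are its inputs and the results of its operations; copying a word does not create a new value. The values form a directed data flow graph. A value *descends from* $u(y)$ if it can be reached from $u(y)$ in this graph, and it *contributes to* $q(x)$ if $q(x)$ can be reached from it.

The computation is *uncoded* if every value descends from at most one entry of $u$ or contributes to at most one entry of $q$. In particular, a computation is uncoded if it forms the products $K_{xy}u(y)$ and adds those belonging to each $q(x)$ in any order, with any amount of copying and temporary storage. This covers the pointwise and edgewise computations of [10] and the semiring programs of [5].

*In-place computations.* A computation is *in place* if every entry of $u$ and $q$ has one fixed address, and every term $K_{xy}u(y)$ is added to $q(x)$ while the lines of $u(y)$ and $q(x)$ are both in the cache, each having been read by a transfer. The edgewise computations of [10] are of this kind.

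*The sorting bound.* For $S\le N$ put

$$
\mathrm{sort}(N)=\frac Nw\cdot\frac{\log(N/w)}{\log D}=\frac Nw\left(1+\frac{\log(N/S)}{\log D}\right). \tag{1}
$$

Aggarwal and Vitter [4] showed that $O(N)$ words can be sorted with $O(\mathrm{sort}(N))$ transfers. On any graph with $O(N)$ edges we can therefore form the products $K_{xy}u(y)$ in one scan, sort them by $x$, and add them in a second scan. This uncoded computation has $\mu=O(\mathrm{sort}(N))$. Conversely, $\mu\ge N/w$ always holds, since all of $u$ must be read.

*The graph $H_\tau$.* Throughout, $k$ is a sufficiently large integer, and

$$
\Delta=128,\qquad M=2^k,\qquad m=M/\Delta .
$$

A permutation $\tau$ of $\{0,\dots,M-1\}$ defines a $\Delta$-regular bipartite multigraph $H=H_\tau$ with $m$ vertices on each side. Its $i$-th edge joins the left vertex $\lfloor i/\Delta\rfloor$ to the right vertex $\lfloor\tau(i)/\Delta\rfloor$.

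*Copies.* A *$\kappa$-copy* of $H$ in $G$ consists of a subgraph $G'$ of maximum degree at most $\kappa$ and a map $\iota:V(H)\to V(G')$. The map must take no value more than twice, and it must send the ends of every edge of $H$ to vertices at distance at most $\kappa$ in $G'$.

## 3 A lower bound for grids containing copies of a random graph

In this section $G$ is any graph, and implied constants may depend on $\kappa$. We convert a computation with few transfers into a small graph in which the edges of $H$ become short paths. We first show that for a random $H$ no such graph exists.

### 3.1 Scattered Graphs

We call $H$ *scattered* if the following holds for every integer $R\ge64$. Let $\Gamma$ be a graph with at most $R^6$ nodes and at most $m$ edges, and let $\varphi:V(H)\to V(\Gamma)$ be a map. Let $r\ge0$ be an integer such that every ball of radius $r$ in $\Gamma$ contains the images of at most $m/R$ vertices of $H$. Then more than $M/2$ edges $ab$ of $H$ satisfy

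$$
\operatorname{dist}_\Gamma(\varphi(a),\varphi(b))>r .
$$

**Lemma 1.** *If $\tau$ is uniformly random, then $H_\tau$ is scattered with probability greater than $3/4$.*

*Proof.* Fix $R,\Gamma,\varphi,r$ satisfying the hypotheses. Call an edge of $H$ short if the images of its ends are at distance at most $r$. For each $i$, at most $\Delta m/R=M/R$ values of $\tau(i)$ make the $i$-th edge short.

Expose $\tau$ at $M/2$ prescribed indices, one at a time. At every step at least $M/2$ values remain, so all these edges are short with probability at most $(2/R)^{M/2}$. The probability of having at least $M/2$ short edges is therefore at most

$$
2^M(2/R)^{M/2}=(8/R)^{M/2}\le R^{-M/4}=R^{-32m}.
$$

By adding isolated nodes and loops, we may assume that $\Gamma$ has node set $\{1,\dots,R^6\}$ and exactly $m$ edges. There are then at most $R^{12m}$ choices of $\Gamma$ and $R^{12m}$ choices of $\varphi$. Finite distances in $\Gamma$ do not exceed $m$, so only $m+1\le R^m$ values of $r$ matter. The total probability of failure is at most $\sum_{R\ge64}R^{-7m}<1/4$. ∎

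### 3.2 Uncoded Computations

Divide a computation into *phases* of $D$ consecutive transfers each, the last possibly shorter. An operation belongs to the phase of the preceding transfer. The *transfer graph* $\Gamma$ has the phases as its nodes, and it has two kinds of edges.

- A *cache edge* joins two consecutive phases. It *carries* the at most $S$ values that are in the cache at the boundary between them.
- For every two successive transfers of the same memory line, a *memory edge* joins their phases. It *carries* the at most $w$ values held by the line between these transfers.

Thus $\Gamma$ has $\lceil\mu/D\rceil$ nodes and maximum degree at most $2D+2$. It has at most $\mu/D$ cache edges and at most $\mu$ memory edges. The number of pairs consisting of an edge and a value it carries is at most

$$
(\mu/D)S+\mu w=2w\mu. \tag{2}
$$

Let $\operatorname{home}(y)$ be the phase of the first transfer of the line that initially holds $u(y)$. Each phase is the home of at most $S$ vertices.

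**Lemma 2.** *If the computation is uncoded, then every subgraph $G'\subseteq G$ of maximum degree at most $\kappa$ satisfies*

$$
\sum_{xy\in E(G')}\operatorname{dist}_\Gamma(\operatorname{home}(x),\operatorname{home}(y))\le2\kappa(\kappa+1)\,w\mu .
$$

*Proof.* Discard the isolated vertices of $G'$. Consider the ordered pairs $(y,x)$ of vertices of $G'$ that are equal or adjacent in $G'$. For each pair, fix a path from $u(y)$ to $q(x)$ in the data flow graph. Let $p(x)$ be the phase in which $q(x)$ is produced.

Follow the words holding the values of this path backward in time, starting from $p(x)$. A word in the cache was either computed there, copied there, or read from a memory line.

- If it was computed, we pass to its operand on the path.
- If it was copied, we pass to the original.
- If it was read, we follow the memory edges of that line back to the transfer that wrote the word. If it is the initial word $u(y)$, we follow them back to $\operatorname{home}(y)$ and stop.

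Whenever the current word lies in the cache at a phase boundary, we cross the corresponding cache edge. This gives a walk in $\Gamma$ from $p(x)$ to $\operatorname{home}(y)$. It repeats no edge, and each of its edges carries a value of the path. Let $\ell(y,x)$ be its length.

The computation is uncoded, so the pairs whose paths contain a given value either all have the same $y$ or all have the same $x$. There are at most $\kappa+1$ such pairs. By (2),

$$
\sum_{(y,x)}\ell(y,x)\le2(\kappa+1)w\mu .
$$

Finally, the distance between $\operatorname{home}(x)$ and $\operatorname{home}(y)$ is at most $\ell(x,x)+\ell(y,x)$. When this is summed over the edges of $G'$, each term occurs at most $\kappa$ times. ∎

**Theorem 3.** *Let $G$ have $N\le\kappa Mk$ vertices and contain $k$ vertex-disjoint $\kappa$-copies of a scattered graph $H$. If $4w\le S\le N/\log^2N$, then every uncoded computation of a first-order operator on $G$ has*

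$$
\mu=\Omega\bigl(\min\{\mathrm{sort}(N),\,N/\log N\}\bigr).
$$

*Proof.* Each copy has at least $m$ vertices. Hence $N=\Theta(mk)$, $k=\Theta(\log N)$ and $m=\Theta(N/\log N)$. Put

$$
R=\left\lfloor\sqrt{m/(2S)}\right\rfloor .
$$

The bound on $S$ gives $R^2=\Omega(k)$. Consequently $R\ge64$, and

$$
N/S=\Theta(kR^2)=O(R^4). \tag{3}
$$

If $\mu>m/2$, then $\mu=\Omega(N/\log N)$ and we are done. If $\mu>DR^6$, then (3) gives $\mu=\Omega(R^2N/w)$, which is $\Omega(\mathrm{sort}(N))$ by (1) and (3). We may therefore assume that the transfer graph has at most $m$ edges and at most $R^6$ nodes.

Let $(G_j,\iota_j)$, $1\le j\le k$, be the copies. Put

$$
\varphi_j=\operatorname{home}\circ\,\iota_j,\qquad r=\left\lfloor\frac{\log R}{2\log D}\right\rfloor .
$$

A ball of radius $r$ in $\Gamma$ has at most $(2D+3)^r\le D^{2r}\le R$ nodes. It therefore contains the $\varphi_j$-images of at most $2SR\le m/R$ vertices. Since $H$ is scattered,

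$$
\sum_{j=1}^k\ \sum_{ab\in E(H)}\operatorname{dist}_\Gamma(\varphi_j(a),\varphi_j(b))\ \ge\ k\cdot\frac M2\cdot\frac{\log R}{2\log D}. \tag{4}
$$

For each edge $ab$ of $H$, join $\iota_j(a)$ to $\iota_j(b)$ by a path of length at most $\kappa$ in $G_j$. Any such path through a given edge of $G_j$ starts at one of $O(1)$ vertices, and at most $2\Delta$ paths start at each vertex. So every edge of $G_j$ lies on $O(1)$ paths. By the triangle inequality and Lemma 2, applied to $\bigcup_jG_j$, the left side of (4) is $O(w\mu)$. Using (3), we obtain

$$
\mu=\Omega\left(\frac Nw\cdot\frac{\log(N/S)}{\log D}\right).
$$

Together with $\mu\ge N/w$ and (1), this proves the theorem. ∎

### 3.3 In-Place Computations

An in-place computation cannot move data through a long sequence of temporary arrays. This gives a bound that does not decrease with the line size.

**Theorem 4.** *Let $G$ be as in Theorem 3, and put $\gamma=1/(12\kappa+3)$. If $4w\le S\le N^\gamma$, then every in-place computation of a first-order operator on $G$ has $\mu=\Omega(N/\log N)$.*

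*Proof.* Suppose that $\mu\le m/2$, and take one copy $(G_1,\iota_1)$. Define a simple graph $\Gamma$ whose nodes are the phases and the memory lines that are transferred at least once. For each pair $(y,x)$ of equal or adjacent vertices of $G_1$, join the phase that processes $K_{xy}u(y)$ to the lines of $u(y)$ and $q(x)$.

A line that is in the cache during a phase was either there at its start or read during it. Hence $\Gamma$ has at most $2\mu\le m$ edges, and a phase has degree at most $2D$. A line has degree at most $(\kappa+1)w$. There are at most $2\mu\le m$ nodes.

If $xy$ is an edge of $G_1$, then the lines of $u(y)$ and $u(x)$ are both within distance two of the line of $q(x)$. Let $\varphi(a)$ be the line of $u(\iota_1(a))$. Then $\varphi$ sends the ends of every edge of $H$ to nodes at distance at most $r=4\kappa$.

A ball of radius $r$ has $O(S^{4\kappa})$ nodes, and each node is the image of at most $2w$ vertices. So the ball contains the images of $O(S^{4\kappa+1})=O(N^{1/3})$ vertices. This is less than $m/R$ for $R=\lfloor\sqrt m\rfloor$, which contradicts the assumption that $H$ is scattered. Thus $\mu>m/2$. ∎

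## 4 Cache Unfriendly Tetrahedral Grids

We can now state the main result. Its proof uses the constructions of the two subsections that follow.

**Theorem 5.** *There are absolute constants $c,\gamma>0$ and two families of arbitrarily large tetrahedral grids:*

- *triangulations of the cube with uniformly bounded vertex degree;*
- *Delaunay triangulations of $N$ points in general position in $\mathbb R^3$, with $O(N)$ edges and tetrahedra.*

*On every grid of either family, the following hold for every first-order operator and every layout.*

1. *If $4w\le S\le N/\log^2N$, every uncoded computation has $\mu\ge c\min\{\mathrm{sort}(N),\,N/\log N\}$. If also $w\ge\log^2N$, the minimum of $\mu$ over uncoded computations is $\Theta(\mathrm{sort}(N))$.*
2. *If $4w\le S\le N^\gamma$, every in-place computation has $\mu\ge cN/\log N$.*

*Proof.* By Lemma 1 and Proposition 7, some $\tau$ makes $H_\tau$ scattered and also satisfies the conclusion of Proposition 7. Apply Theorems 3 and 4 to the grids given by Propositions 6 and 7. If $w\ge\log^2N$, then $\mathrm{sort}(N)\le N/\log N$, so the lower bound matches the upper bound of Section 2. ∎

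### 4.1 A Bounded-Degree Triangulation of the Cube

**Proposition 6.** *There is an absolute constant $\kappa$ with the following property. For every $\tau$, the cube has a triangulation with at most $\kappa Mk$ vertices and maximum degree at most $\kappa$ that contains $k$ vertex-disjoint $\kappa$-copies of $H_\tau$.*

A *dyadic rectangle of level $l$*, where $0\le l\le k$, is one of the $M$ rectangles

$$
[p2^l,(p+1)2^l)\times[p'2^{k-l},(p'+1)2^{k-l})
$$

that tile $[0,M)^2$, with $p,p'$ integers. A permutation $\sigma$ is *balanced* if every dyadic rectangle of every level contains exactly one point $(i,\sigma(i))$. By Proposition 10 of the Appendix, we can choose $\sigma$ so that both $\sigma$ and $\sigma\tau^{-1}$ are balanced.

*Proof of Proposition 6.* We triangulate $[0,M]^2\times[0,2k+1]$, which is affinely equivalent to the cube. All boxes below are closed and axis-parallel.

*Step 1: layers.* For $0\le l\le k$, divide the layer $l\le z\le l+1$ into $M$ *blocks*, one over each dyadic rectangle of level $l$. The blocks of layers $0$ and $k$ are the strips

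$$
X_i=[i,i+1]\times[0,M]\times[0,1],\qquad Y_i=[0,M]\times[i,i+1]\times[k,k+1].
$$

The side lengths change by a factor of two from one layer to the next, so each block meets $O(1)$ others.

*Step 2: shafts.* We join $X_i$ to $Y_{\sigma(i)}$ by a single box, which we shield from the layers it crosses. Let $Q_t$ be the square of side $t/k$ centered at $(i+\frac12,\sigma(i)+\frac12)$, and let $Q_0=\emptyset$. The $i$-th *shaft* consists of the nested *sleeves*

$$
\overline{Q_t\setminus Q_{t-1}}\times[t,\,k+1-t],\qquad 1\le t\le\lfloor k/2\rfloor .
$$

The first sleeve is a box, called the *core*. Its bottom face lies on $X_i$ and its top face lies on $Y_{\sigma(i)}$.

In layer $l$, for $0<l<k$, the shaft has cross-section $Q_{\min(l,k-l)}$. Since $\sigma$ is balanced, each block of such a layer is pierced by exactly one shaft. Remove the interior of that shaft from the block.

Sleeve $t$ meets no sleeves other than sleeves $t\pm1$ of the same shaft. It meets blocks only in the layers with $\min(l,k-l)\in\{t-1,t\}$, and only one block in each. Conversely, a block meets at most two sleeves. Cut every pierced block, and every sleeve other than a core, into four boxes.

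Perform the same construction for $\sigma\tau^{-1}$, reflect it in the plane $z=k+\frac12$, and identify the two versions of layer $k$. Denote the strips of the top layer by $X'_i$. We now have a partition into $O(Mk)$ boxes, each meeting $O(1)$ others.

Call the $3M$ strips and the $2M$ cores *wires*. For every $i$, consecutive wires in the chain

$$
X_i,\quad\text{lower core},\quad Y_{\sigma(i)},\quad\text{upper core},\quad X'_{\tau(i)} \tag{5}
$$

have a two-dimensional intersection. So do $X_i$ and $X_{i+1}$, and so do $X'_i$ and $X'_{i+1}$.

*Step 3: a coarse triangulation.* A *panel* is a two-dimensional intersection of two boxes, or a face of a box lying on the outer boundary. The panels are rectangles, they tile the boundary of each box, and the relative interior of a panel meets no other panel.

Mark all corners of panels and all points where two perpendicular sides of panels meet. The marked points cut the sides of the panels into *segments*. Two distinct segments meet at most in a common endpoint. The segments on the boundary of a box form a connected graph of size $O(1)$.

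Cone the boundary segments of each panel from the center of the panel. Then cone the triangulated boundary of each box from the center of the box. This gives a face-to-face triangulation with $O(1)$ tetrahedra per box, in which each tetrahedron meets $O(1)$ others.

*Step 4: parallel sheets.* Let $F$ equal $1$ at the centers of the wires and at the centers of the panels shared by two wires. Let $F$ equal $0$ at all other vertices, and extend it linearly over the tetrahedra. Cut all tetrahedra along the level sets

$$
F=j/(k+1),\qquad 1\le j\le k .
$$

Only the $O(M)$ tetrahedra inside wires are cut. Since $F$ is continuous, the result is a face-to-face complex of $O(Mk)$ convex pieces, each with $O(1)$ faces. Two pieces can meet only if their tetrahedra meet and their ranges of $F$ meet, so each piece meets $O(1)$ others.

Our grid $G$ is the barycentric subdivision of this complex. It has $O(Mk)$ vertices and bounded degree.

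*Step 5: the copies.* Let $G_j$ consist of the vertices and edges of $G$ in the $j$-th level set. These subgraphs are disjoint. Fix $j$. For a wire $A$ and a marked point $v$ on its boundary, let $A_v$ be the vertex of $G_j$ on the line segment from the center of $A$ to $v$.

If $vv'$ is a segment on the boundary of $A$, the triangle spanned by $v$, $v'$ and the center of $A$ contains a path of length two in $G_j$ from $A_v$ to $A_{v'}$. Hence, for fixed $A$, all vertices $A_v$ are within distance $O(1)$ of each other in $G_j$.

Now let two wires $A$ and $B$ share a panel with a corner $v$. Consider the two triangles spanned by $v$, the center of the panel, and the center of $A$ or of $B$. Together they contain a path of length four in $G_j$ from $A_v$ to $B_v$.

Map the left vertex $a$ of $H$ to some $A_v$ with $A=X_{\Delta a}$, and the right vertex $b$ to some $A_v$ with $A=X'_{\Delta b}$. This map is injective. If the $i$-th edge of $H$ is $ab$, the chain (5) extends through neighboring strips to a chain of at most $2\Delta+3$ wires from $X_{\Delta a}$ to $X'_{\Delta b}$. The images of $a$ and $b$ are therefore at distance $O(1)$ in $G_j$. ∎

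### 4.2 A Delaunay Triangulation

**Proposition 7.** *There is an absolute constant $\kappa$ such that a uniformly random $\tau$ has the following property with probability at least $3/4$. There is a point set in general position in $\mathbb R^3$ whose Delaunay triangulation has at most $\kappa Mk$ vertices, edges and tetrahedra, and contains $k$ vertex-disjoint $\kappa$-copies of $H_\tau$.*

We place points on the torus $(\cos\alpha,\sin\alpha,\cos\beta,\sin\beta)$, which lies on a sphere in $\mathbb R^4$, and we describe them by their angles $(\alpha,\beta)$. Put

$$
\theta=2\pi/m,\qquad h=m^{-2},\qquad\delta=m^{-10},\qquad\varepsilon=(k+1)\delta\le m^{-9}.
$$

For each edge $e=ab$ of $H$, counting parallel edges once, form a *cluster* consisting of the *sites*

$$
s_{e,j}=(a\theta+j\delta,\ b\theta+j\delta)\quad(0\le j\le k+1),\qquad(a\theta\pm h,\ b\theta),\qquad(a\theta,\ b\theta\pm h).
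$$

The sites $s_{e,1},\dots,s_{e,k}$ are *inner*, and the other six are *guards*.

On the torus, a linear functional on $\mathbb R^4$ has the form

$$
L(\alpha,\beta)=A\cos(\alpha-\alpha^*)+B\cos(\beta-\beta^*),\qquad A,B\ge0 .
$$

Two sites are *tied* if some nonzero $L$ attains its maximum over all sites at both of them. The ends of every edge of the convex hull of the sites are tied, so we count tied pairs.

**Lemma 8.** *Every inner site is tied to $O(1)$ sites.*

*Proof.* Let $L$ be maximized at the inner site $s=s_{e,j}=(\alpha,\beta)$, where $e=ab$. By scaling, and by exchanging the two angles if necessary, we may assume that $A=1\ge B$. Write $L=f+g$, where $f$ depends on the first angle and $g$ on the second. Let $f'$ and $g'$ denote their derivatives at $s$.

Comparing $s$ with $s_{e,j\pm1}$ by Taylor's formula gives $|f'+g'|\le\delta$. The guards $(a\theta,b\theta\pm h)$ differ from $s$ by at most $\varepsilon$ in the first angle. Comparison with them gives

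$$
g(\beta+t)-g(\beta)\le|f'|\varepsilon+\varepsilon^2/2 \tag{6}
$$

for two values of $t$ that have opposite signs and satisfy $h/2\le|t|\le2h$. Choose the one with $g't\ge0$. The left side of (6) is then at least $|g'|h/2-2Bh^2$, so

$$
|g'|(h/2-\varepsilon)\le2Bh^2+2\varepsilon^2 .
$$

Since $\varepsilon^2/h\le\delta$, both $f'$ and $g'$ are $O(Bh+\delta)$.

Hence $\alpha$ is within $O(Bh+\delta)$ of $\alpha^*$ or of $\alpha^*+\pi$. In the second case $f''\ge1/2$ throughout the cluster. One of the guards $(a\theta\pm h,b\theta)$ would then increase $f$ by at least $h^2/16$ while changing $g$ by at most $\varepsilon$, which is impossible. Thus, with distances measured on the circle,

$$
|\alpha-\alpha^*|=O(Bh+\delta). \tag{7}
$$

*Case 1: $B\le\delta/h=m^{-8}$.* Here $|\alpha-\alpha^*|=O(\delta)$. At any other maximizing site, $f$ is at least $f(\alpha)-2B=1-O(m^{-8})$. Its first angle is therefore within $O(m^{-4})$ of $\alpha^*$, so it lies in one of the at most $\Delta$ clusters whose edge contains $a$. If it is an inner site $s_{e',j'}$, then (7) applies to it as well, and $|j-j'|=O(1)$. This leaves $O(1)$ candidates.

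*Case 2: $B>\delta/h$.* Here $f'$ and $g'$ are $O(Bh)$, so $\beta$ is within $O(h)$ of $\beta^*$ or of $\beta^*+\pi$. In the second case $g''\ge B/2$ throughout the cluster, and the left side of (6) is at least $Bh^2/16$. The right side is $O(Bh\varepsilon+\varepsilon^2)$, which is $o(Bh^2)$ because $Bh^2>m^{-12}$. So this case cannot occur.

Consequently $L(s)=1+B-O(Bh^2)$. A site of another cluster differs from $(\alpha^*,\beta^*)$ by $\Omega(1/m)$ in some angle, so its value is at most $1+B-\Omega(B/m^2)<L(s)$. Within the cluster of $s$, the function $L$ is strictly concave along the diagonal. The only candidates are therefore $s_{e,j\pm1}$ and the guards of this cluster. ∎

**Lemma 9.** *For a uniformly random $\tau$, the expected number of tied pairs of guards is $O(Mk)$.*

*Proof.* There are $O(M)$ pairs of clusters whose left vertices or whose right vertices are within cyclic distance $20$ modulo $m$. Consider tied guards in any other pair of clusters. For suitable $A,B,\alpha^*,\beta^*$, they both minimize

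$$
\Lambda=A\sin^2\frac{\alpha-\alpha^*}2+B\sin^2\frac{\beta-\beta^*}2
$$

over all sites. Let $\rho$ be the minimum.

Let $\xi\le\pi$ be the larger of the distances from $\alpha^*$ to the first angles of the two guards, and define $\eta$ likewise for the second angles. Then $\xi,\eta\ge9\theta$. Both $A\sin^2(\xi/2)$ and $B\sin^2(\eta/2)$ are at most $\rho$, and so $\rho>0$. Since $\sin(t/6)\le\frac12\sin(t/2)$ for $0\le t\le\pi$, we have $\Lambda\le\rho/2$ on the rectangle

$$
|\alpha-\alpha^*|\le\xi/3,\qquad|\beta-\beta^*|\le\eta/3 .
$$

This rectangle therefore contains no site.

Measure angles in units of $\theta$. The first side of the rectangle has length $\lambda=2\xi/(3\theta)\ge6$. It contains an interval of residues $I=\{p2^l,\dots,(p+1)2^l-1\}$ with $|I|>\lambda/4$. The left vertices of both clusters are within distance $2\lambda+1\le9|I|$ of $I$. The second side gives an interval $J$ in the same way.

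Let $I^+$ consist of the residues within $9|I|$ of $I$, and define $J^+$ likewise. We have found dyadic intervals $I,J$ such that $I\times J$ contains no edge of $H$, while $I^+\times J^+$ contains the edges of both clusters.

Fix $I$ and $J$, and put $\nu=\Delta^2|I||J|/M$. There are $O(\nu^2M^2)$ ways to prescribe $\tau$ at two indices so that both edges lie in $I^+\times J^+$. Each has probability $1/(M(M-1))$. After such a prescription, at least $\Delta|I|/2$ indices belonging to $I$ and at least $\Delta|J|/2$ values belonging to $J$ remain free. The conditional probability that $I\times J$ contains no edge is thus at most

$$
\left(1-\frac{\Delta|J|}{2M}\right)^{\Delta|I|/2}\le e^{-\nu/4}.
$$

So $(I,J)$ accounts for $O(\nu^2e^{-\nu/4})$ pairs in expectation.

There are $M/\nu$ choices of $(I,J)$ with given sizes, and together they contribute $O(M\nu e^{-\nu/4})$. For fixed $|I|$, the number $\nu$ runs through distinct powers of two, so the sum over $|J|$ is $O(M)$. There are at most $k$ values of $|I|$. ∎

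*Proof of Proposition 7.* By Lemmas 8 and 9 and Markov's inequality, with probability at least $3/4$ there are $O(Mk)$ tied pairs. Fix such a $\tau$.

Take a left vertex $a$ and $1\le j\le k$. The functional $\cos(\alpha-a\theta-j\delta)$ is maximized exactly at the sites $s_{e,j}$ with $e$ incident to $a$. These at most $\Delta$ sites lie on a circle. They span a face of the convex hull, which is a vertex, an edge or a polygon. The same holds for right vertices.

For fixed $j$, let $G_j$ be the union of the graphs of all these faces. Its vertices are the sites $s_{e,j}$, and its degree is at most four. Map each vertex of $H$ to $s_{e,j}$ for some incident edge $e$. No site is used more than twice. The images of the ends of an edge $e$ are joined through $s_{e,j}$ by a path of length at most $2\Delta$. Thus $G_1,\dots,G_k$ are disjoint $2\Delta$-copies of $H$.

Perturb the sites slightly on the sphere so that no five lie in a hyperplane. Every edge of the original hull contains exactly two sites, so it survives a sufficiently small perturbation. By compactness of the set of unit functionals, pairs that were not tied remain so. The new hull is therefore a simplicial 4-polytope with $O(Mk)$ edges that contains all the $G_j$. By Euler's relation, its number of facets is its number of edges minus its number of vertices, which is $O(Mk)$.

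Finally, project stereographically from one guard to $\mathbb R^3$. The remaining sites are in general position, and their Delaunay tetrahedra correspond exactly to the facets that avoid this guard. Every face is the intersection of the facets containing it, so an edge that avoids the guard lies in a facet that avoids it. Hence all the $G_j$ are subgraphs of the Delaunay triangulation. ∎

## 5 Related Work and Conclusions

The closest earlier result is the cache unfriendly triangulation of Frumkin and Van der Wijngaart [10], which is built around an FFT graph. The dyadic layers of Section 4.1 also form an FFT pattern. Here they serve as a scaffold, which the copies of $H$ cross in a bounded number of steps.

Loiskekoski and Ziegler [13], following a claim of Thurston, constructed simple 4-polytopes whose graphs have only separators of size $\Omega(N/\log N)$. Adiprasito, Lackenby, Souto and Yashfe [2] constructed bounded-degree topological triangulations of the 3-sphere whose dual graphs are expanders. Through isoperimetry, such results yield at most a constant multiple of $N/w$ misses.

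Several of our tools come from earlier work. The division into phases is due to Hong and Kung [12]. Counting arguments for permuting and for general sparse matrices are given in [4] and [5]. Greiner and Jacob [11] treat one sparse matrix applied to several vectors, which is close to our use of several copies of one graph. External memory programs are viewed as routing networks in [3] and [9]. The Appendix restates the routing argument for the Beneš network [7]. Lemma 9 is a discrete analogue of the $O(n\log n)$ bound of Devillers, Erickson and Goaoc [8] for Delaunay triangulations of random points on a cylinder.

We have shown that, for uncoded computations with $w\ge\log^2N$ and $4w\le S\le N/\log^2N$, a tetrahedral grid can cost as much as the worst sparse matrix with $O(N)$ entries. Neither bounded degree nor the Delaunay property prevents this. Hence neither can replace the shape assumption of [6].

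Some cases remain open. For $w<\log^2N$ our bounds need not meet the upper bounds, and for $w=O(\log N)$ they do not exceed the order of the cold misses. We prove nothing about coded computations. Our grids come from a random permutation, and we do not know whether a single such grid can be both Delaunay and of bounded degree.

## Appendix: Balanced Permutations

**Proposition 10.** *For every $k\ge0$ and every permutation $\tau$ of $\{0,\dots,2^k-1\}$, there is a permutation $\sigma$ such that $\sigma$ and $\sigma\tau^{-1}$ are both balanced.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $M=2^k\ge2$. For every $p$, pair $2p$ with $2p+1$, and pair $\tau^{-1}(2p)$ with $\tau^{-1}(2p+1)$. The union of two perfect matchings is bipartite. Hence the indices split into classes $C_0$ and $C_1$, each containing one member of every pair.

For $c\in\{0,1\}$, both $i\mapsto\lfloor i/2\rfloor$ and $i\mapsto\lfloor\tau(i)/2\rfloor$ map $C_c$ bijectively onto $\{0,\dots,M/2-1\}$. Define a permutation $\tau_c$ by $\tau_c(\lfloor i/2\rfloor)=\lfloor\tau(i)/2\rfloor$ for $i\in C_c$. Let $\sigma_c$ be given by the induction hypothesis for $\tau_c$, and put

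$$
\sigma(i)=cM/2+\sigma_c(\lfloor i/2\rfloor),\qquad i\in C_c .
$$

Then $\sigma$ is a permutation, and the conditions at level $0$ hold automatically.

A dyadic rectangle of level $l\ge1$ lies in one of the halves $cM/2\le y<(c+1)M/2$. On the integer points of this half, consider the map

$$
(x,y)\mapsto(\lfloor x/2\rfloor,\ y-cM/2).
$$

The integer points of the rectangle form the preimage of a dyadic rectangle of level $l-1$ in $[0,M/2)^2$. The map sends the points $(i,\sigma(i))$ of this half bijectively onto the graph of $\sigma_c$. It sends the points $(\tau(i),\sigma(i))$ of this half bijectively onto the graph of $\sigma_c\tau_c^{-1}$. Both of these permutations are balanced, so the rectangle contains exactly one point of each kind. ∎

## References

1. K. Adiprasito and B. Benedetti, *A Cheeger-type exponential bound for the number of triangulated manifolds*, arXiv:1710.00130.
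2. K. Adiprasito, M. Lackenby, J. Souto and G. Yashfe, *On graphs, homology bases, and triangulated homology spheres*, arXiv:2509.06275.
3. M. Adler, N. J. A. Harvey, K. Jain, R. Kleinberg and A. Rasala Lehman, *On the capacity of information networks*, Proc. SODA, 2006.
4. A. Aggarwal and J. S. Vitter, *The input/output complexity of sorting and related problems*, Comm. ACM 31 (1988), 1116–1127.
5. M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob and E. Vicari, *Optimal sparse matrix dense vector multiplication in the I/O-model*, Theory Comput. Syst. 47 (2010), 934–962.
6. M. A. Bender, B. C. Kuszmaul, S.-H. Teng and K. Wang, *Optimal cache-oblivious mesh layouts*, arXiv:0705.1033.
7. V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.
8. O. Devillers, J. Erickson and X. Goaoc, *Empty-ellipse graphs*, Proc. SODA, 2008.
9. A. Farhadi, M. Hajiaghayi, K. G. Larsen and E. Shi, *Lower bounds for external memory integer sorting via network coding*, Proc. STOC, 2019.
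10. M. Frumkin and R. F. Van der Wijngaart, *Minimizing cache misses in scientific computing using isoperimetric bodies*, arXiv:cs/0205062.
11. G. Greiner and R. Jacob, *Evaluating non-square sparse bilinear forms on multiple vector pairs in the I/O-model*, Proc. MFCS, 2010.
12. J.-W. Hong and H. T. Kung, *I/O complexity: the red-blue pebble game*, Proc. STOC, 1981.
13. L. Loiskekoski and G. M. Ziegler, *Simple polytopes without small separators, II: Thurston's bound*, arXiv:1708.06718.
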